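# Sharp Loss Probability Bounds for Portfolio Selection under Dependent or Unbounded Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gotoh and Takeda bounded the loss probability of a portfolio by its empirical value-at-risk (VaR) or conditional value-at-risk (CVaR), assuming bounded i.i.d. returns. We remove each of these two assumptions in turn and make the bounds sharp. For bounded returns with arbitrary serial dependence, the VaR bound holds at the rate known to be optimal for independent data. The CVaR bound has no additive error at all once the sample is large enough. For i.i.d. returns with only a finite second moment, we bound the true CVaR itself, uniformly over portfolios, with no logarithm of the sample size or of the number of assets. For the Euclidean norm, the leading constants are best possible as the tail probability tends to zero.

**Keywords:** Portfolio optimization; CVaR (Conditional Value-at-Risk); Generalization bound; Dependent data; Heavy tails.

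## 1 Introduction

**Portfolio Selection via Probability Bounds.** Let \(\mathcal R\) be the random return vector of \(n\) assets, and let \(e_n\) be the vector of ones. A portfolio \(\pi\), with \(e_n^\top\pi=1\), incurs the loss \(f(\pi,\mathcal R)=-\mathcal R^\top\pi\). An investor who has seen \(T\) returns wants this loss to exceed a threshold \(\theta\) only rarely.

Suppose that the returns are i.i.d. with \(\|\mathcal R+\theta e_n\|_2\le B\). Theorem 1 of Gotoh and Takeda (2012) states that, with probability at least \(1-\delta\), every portfolio whose empirical \(\beta\)-VaR \(\alpha_\beta(\pi)\) is below \(\theta\) satisfies
\[
\mathbb P\{f(\pi,\mathcal R)>\theta\}\le(1-\beta)+C\sqrt{\frac1T\Big(\frac{B^2\|\pi\|_2^2\ln(2T)}{(\theta-\alpha_\beta(\pi))^2}+\ln\frac2\delta\Big)}.\tag{1}
\]
The same holds for the empirical CVaR \(\phi_\beta(\pi)\). This result supports minimizing the ratios \((\alpha_\beta(\pi)-\theta)/\|\pi\|\) and \((\phi_\beta(\pi)-\theta)/\|\pi\|\).

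**Limitation of the Original Bounds.** Independence rules out volatility clustering, and boundedness rules out the usual heavy-tailed models. Moreover, the CVaR version of (1) uses only the inequality \(\alpha_\beta\le\phi_\beta\). It ignores the extra information in CVaR and says nothing about the size of the losses beyond \(\theta\).

**Recent Developments.** The VaR version of (1) is a margin bound for halfspaces. After work of McAllester (2003) and Grønlund, Kamma and Larsen (2020), its optimal order for i.i.d. data was found by Larsen and Schalburg (2025a). They also treated voting classifiers, which correspond to the 1-norm (2025b). Hanneke and Kontorovich (2026) obtain a smaller bound for the hard-margin SVM solution, as opposed to a bound uniform over all vectors.

The proof of Larsen and Schalburg (2025a) uses independence through the Rademacher contraction principle. For dependent data one can use sequential complexities (Rakhlin et al., 2015; Kuznetsov and Mohri, 2015) or PAC-Bayesian inequalities for martingales (Seldin et al., 2012). The usual margin arguments based on these tools leave logarithms of \(T\).

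For the true CVaR, the results of Lee et al. (2020) and Boedihardjo (2024) give a uniform error of order \(B\|\pi\|_2/((1-\beta)\sqrt T)\). Mhammedi et al. (2020) move \(1-\beta\) under the square root for randomized predictors.

**Contributions.**

▷ We prove VaR and CVaR bounds for arbitrary bounded adapted returns, with no stationarity or mixing, for both the 2-norm and the 1-norm (Theorem 1). The VaR bound has the optimal i.i.d. order. In the CVaR bound, the square-root term of (1) disappears (Corollary 1).

▷ For i.i.d. returns with a finite second moment, we bound the true CVaR of all portfolios (Theorem 2). Already for bounded returns, this improves the factor \(1/(1-\beta)\) above to \(\sqrt{2\ln(1/(1-\beta))/(1-\beta)}\), to leading order.

▷ For the 2-norm, the leading constants are optimal even for bounded i.i.d. returns (Theorem 3). Dependence therefore costs nothing to leading order.

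Section 2 states the bounds, Section 3 relates them to portfolio optimization, and Section 4 concludes. All proofs are in Appendix A.

## 2 Nonparametric Bounds on the Loss Probability

### 2.1 Setting

Given observations \(R_1,\dots,R_T\) and \(\beta\in(0,1)\), let \(\alpha_\beta(\pi)\) be the least \(\alpha\) such that at most \((1-\beta)T\) of the losses \(f(\pi,R_t)\) exceed \(\alpha\). Let
\[
\phi_\beta(\pi):=\min_\alpha\Big\{\alpha+\frac1{(1-\beta)T}\sum_{t=1}^T[f(\pi,R_t)-\alpha]^+\Big\}.
\]
The minimum is attained at \(\alpha_\beta(\pi)\) (Rockafellar and Uryasev, 2002).

Fix \(\delta\in(0,1)\) and a target probability \(p\in[1-\beta,1)\), and put
\[
a:=\frac{1-\beta}{p},\qquad I(q):=1-q+q\ln q,\qquad K(a):=\sup_{0\le q<a}\frac{(1-q/a)^2}{I(q)}.
\]
Then \(1\le K(a)\le K(1)=2\), by Lemma 1 below. The case \(a=1\) is that of certifying the nominal level \(1-\beta\). Throughout, \(C\) denotes an absolute constant that may change from line to line, and a subscript indicates what else a constant depends on.

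### 2.2 Bounds for Dependent Returns

Let \((R_t)\) be adapted to a filtration \((\mathcal F_t)\), and let \(P_t\) be the conditional law of \(R_t\) given \(\mathcal F_{t-1}\). The loss probability is
\[
\bar P(\pi):=\frac1T\sum_{t=1}^TP_t\{R:f(\pi,R)>\theta\}.
\]
For i.i.d. returns this is \(\mathbb P\{f(\pi,\mathcal R)>\theta\}\).

Let \(\|\cdot\|\) be the 2-norm or the 1-norm, with dual norm \(\|\cdot\|_*\). Put \(\Lambda:=1\) for the 2-norm and \(\Lambda:=2\ln(2n)\) for the 1-norm.

**Theorem 1** *Suppose that \(\|R_t+\theta e_n\|_*\le B\) almost surely for all \(t\). For \(\eta\in(0,1]\), put \(L:=\ln(1/p)+C_\eta\). With probability at least \(1-\delta\), one has \(\bar P(\pi)\le p\) for every portfolio \(\pi\) that satisfies either*
\[
\alpha_\beta(\pi)<\theta\quad\text{and}\quad pT\,I(a)>(1+\eta)\Big(\frac{\Lambda L\,B^2\|\pi\|^2}{(\theta-\alpha_\beta(\pi))^2}+\ln\frac1\delta\Big),\tag{2}
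\]
*or*
\[
\phi_\beta(\pi)+B\|\pi\|\sqrt{\frac{(1+\eta)K(a)\,(\Lambda L+\ln(1/\delta))}{pT}}<\theta.\tag{3}
\]

To compare this with (1), put
\[
x_\alpha:=\frac{\Lambda B^2\|\pi\|^2}{T(\theta-\alpha_\beta(\pi))^2},\qquad x_\phi:=\frac{\Lambda B^2\|\pi\|^2}{T(\theta-\phi_\beta(\pi))^2},
\]
\[
\rho(x):=x\ln\Big(e+\frac1{1-\beta+x}\Big)+\frac{\ln(1/\delta)}T.
\]

**Corollary 1** *Under the assumption of Theorem 1, with probability at least \(1-\delta\), every portfolio satisfies*
\[
\bar P(\pi)\le(1-\beta)+C\Big(\sqrt{(1-\beta)\rho(x_\alpha)}+\rho(x_\alpha)\Big)\quad\text{if }\alpha_\beta(\pi)<\theta,\tag{4}
\]
\[
\bar P(\pi)\le\max\Big\{1-\beta,\ Cx_\phi\ln\frac{e+1/x_\phi}{\delta}\Big\}\quad\text{if }\phi_\beta(\pi)<\theta.\tag{5}
\]

Up to the constant, (4) implies both versions of (1). For i.i.d. data and the 2-norm it is equivalent to the bound of Larsen and Schalburg (2025a). Substituting \(\phi_\beta\) for \(\alpha_\beta\) in that bound leaves an excess of order \(T^{-1/2}\) over \(1-\beta\). In (5), the excess is zero once \(T\) is large enough.

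**Remark 1** The quantity \(\bar P\) averages the conditional laws over the observation window. A forecast for period \(T+1\) also needs a bound on the discrepancy between that average and \(P_{T+1}\), as in Kuznetsov and Mohri (2015).

### 2.3 A Bound on the True CVaR for Unbounded Returns

For i.i.d. returns, the true CVaR with tail probability \(p\) is
\[
\phi^*_{1-p}(\pi):=\max\big\{\mathbb E[g(\mathcal R)f(\pi,\mathcal R)]/p:\ 0\le g\le1,\ \mathbb Eg(\mathcal R)=p\big\}.
\]
If \(\phi^*_{1-p}(\pi)\le\theta\), then \(\mathbb P\{f(\pi,\mathcal R)>\theta\}\le p\). A bound on \(\phi^*_{1-p}\) thus controls both the frequency and the size of large losses, without fixing \(\theta\) in advance.

**Theorem 2** *Let the returns be i.i.d. with \(\mathbb E\|\mathcal R\|_2^2<\infty\). Choose \(c\in\mathbb R^n\) and \(r>0\) with \(\mathbb P\{\|\mathcal R-c\|_2>r\}\le p\), and put*
\[
b^2:=r^2+\tfrac1p\,\mathbb E\big[\|\mathcal R-c\|_2^2;\ \|\mathcal R-c\|_2>r\big].
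\]
*The following holds with probability at least \(1-\delta\). If at least \((1-\beta)T\) observations satisfy \(\|R_t-c\|_2\le r\), then every portfolio satisfies*
\[
\phi^*_{1-p}(\pi)\le\phi_\beta(\pi)+\frac{\|\pi\|_2}{\sqrt{pT}}\Big(r\sqrt{K(a)\ln\frac1p}+\frac{Cb}{a}\sqrt{\ln\frac4\delta}\Big).\tag{6}
\]

Under the assumption of (1), one may take \(c=-\theta e_n\) and \(r=b=B\), and the condition on the observations is automatic. In general, for \(p\le1/4\), it fails with probability at most \(e^{-T/2}\) by Hoeffding's inequality. The logarithm of \(1/p\) in (6) multiplies only a quantile of \(\|\mathcal R-c\|_2\).

### 2.4 On the Sharpness of the Bounds

**Theorem 3** *Fix \(a\in(0,1]\) and \(\eta\in(0,1)\). Let \(p\to0\) and \(pT/\ln(1/p)\to\infty\), with \(\beta=1-ap\) and \(\theta=0\). There are \(n\), \(B\) and i.i.d. returns with \(\|\mathcal R\|_2=B\) such that, with probability tending to one, some portfolio \(\pi\ge0\) satisfies*
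\[
\mathbb P\{f(\pi,\mathcal R)>\theta\}>p\quad\text{and}\quad\frac{\theta-\phi_\beta(\pi)}{B\|\pi\|_2}\ge(1-\eta)\sqrt{\frac{K(a)\ln(1/p)}{pT}}.
\]
*For \(a<1\), the same statement holds with \(\alpha_\beta\) and \(1/I(a)\) in place of \(\phi_\beta\) and \(K(a)\).*

Hence, for the 2-norm, the constants \(I(a)\) and \(K(a)\) in (2), (3) and (6) cannot be improved.

## 3 Implications for the Fractional Programs

Conditions (2) and (3) involve \(\pi\) only through the two ratios that Gotoh and Takeda minimize. If any feasible portfolio meets one of the conditions, so does a solution of the corresponding fractional program. Those models therefore remain justified under serial dependence.

Condition (3) is convex in \(\pi\), so it can also be imposed as a constraint. Without short sales one has \(\|\pi\|_1=1\). Condition (3) for the 1-norm then becomes an ordinary CVaR constraint, whose safety margin grows only like \(\sqrt{\ln n}\). Finally, (6) shows that CVaR minimization with a 2-norm penalty minimizes an upper confidence bound on the true CVaR.

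## 4 Concluding Remarks

The loss probability bounds need no independence, and for independent data they extend to the true CVaR and to unbounded returns. We have not removed both assumptions at once, and we do not claim that the constant for the 1-norm is optimal. The lower-order constants have not been optimized, so the bounds are not intended as numerical certificates for short samples.

## A Proof of the Results

Put \(m:=pT\), so that \((1-\beta)T=am\), and put \(H_\lambda(t):=(1-e^{-\lambda t})/\lambda\). For a measure \(\mu\), we write \(\mu G\) for \(\int G\,d\mu\).

### A.1 An Elementary Lemma

**Lemma 1** *On \([0,1]\), \(I\) is decreasing, \((1-q)^2/2\le I(q)\le(1-q)^2\), and \(I(q)/(1-q)^2\to1/2\) as \(q\to1\). For \(t\ge0\) and \(\lambda>0\),*
\[
at-H_\lambda(t)\le\tfrac14a^2K(a)\lambda t^2.
\]

**Proof.** The first claims follow from \(I(1)=I'(1)=0\), \(I''(q)=1/q\) and \(\ln q\le q-1\). For \(q=e^{-\lambda t}\) we have \(\lambda(at-H_\lambda(t))=(a-q)\lambda t-I(q)\). This is nonpositive if \(q\ge a\), and at most \((a-q)^2\lambda^2t^2/(4I(q))\) otherwise. □

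### A.2 Proof of Theorem 1

We randomize the portfolio as in McAllester (2003) and Schapire et al. (1998). The resulting bias is then removed exactly by antithetic multilevel differences, a device from Monte Carlo simulation (Giles and Szpruch, 2014). PAC-Bayesian bounds at several resolutions also appear in Audibert and Bousquet (2007).

Put \(X_t=-(R_t+\theta e_n)/B\), \(w=\pi/\|\pi\|\) and \(u(x)=w^\top x\). Then \(f(\pi,R_t)-\theta=B\|\pi\|u(X_t)\). Let \(N\) be the counting measure of \(X_1,\dots,X_T\), and let \(\mu\) be the sum of their conditional laws. Put \(D=\ln(1/\delta)\). We choose \(\varepsilon\le1/10\) small in terms of \(\eta\), and then \(C_\eta\) large in terms of \(\varepsilon\).

**Step 1: Randomization.** For the 2-norm, let \(Q_w\) and \(Q_0\) be Gaussian with identity covariance and means \(w\) and \(0\). For the 1-norm, let \(Q_w\) give probability \(|w_i|\) to \(\operatorname{sign}(w_i)\) times the \(i\)-th coordinate vector, and let \(Q_0\) be uniform on the \(2n\) signed coordinate vectors. In both cases \(\mathrm{KL}(Q_w\|Q_0)\le\Lambda/2\).

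Let \(\mathbb E_w\) denote expectation over independent \(V_1,V_2,\ldots\sim Q_w\). For \(\|x\|_*\le1\), the average \(U_k(x)=k^{-1}\sum_{l\le k}V_l^\top x\) has mean \(u(x)\) and is sub-Gaussian with variance proxy \(1/k\).

Fix a bounded measurable function \(G(V_1,\dots,V_k,x)\). Each of the following holds, for all \(w\) simultaneously, with probability at least \(1-\delta'\):
\[
\mathbb E_w[\mu(1-e^{-G})-NG]\le k\Lambda/2+\ln(1/\delta'),\tag{7}
\]
\[
\mathbb E_w[(\mu-N)G-(\mu+N)G^2]\le k\Lambda/2+\ln(1/\delta').\tag{8}
\]
Indeed, for fixed \(V_1,\dots,V_k\), the exponential of either bracket is the terminal value of a supermartingale started at 1. This follows from \(1+z\le e^z\) and \(e^{z-z^2}\le1+z+z^2\), both valid for all real \(z\). Integrate against \(Q_0^{\otimes k}\), apply Markov's inequality, and use \(\mathbb E_QF\le\mathrm{KL}(Q\|Q')+\ln\mathbb E_{Q'}e^F\).

**Step 2: Test functions.** Choose smooth functions \(\psi_0,\psi_1:\mathbb R\to[0,1+\varepsilon]\) with second derivatives bounded by \(C_\varepsilon\). We require that both vanish on \((-\infty,-\varepsilon]\) and are at least 1 on \([0,\infty)\), and that
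\[
\psi_0\le1,\qquad\psi_1(y)\le[1+y]^+.
\]
For example, let \(\psi_0\) be a smooth step and let \(\psi_1=\psi_0\cdot(1+\chi)\), where \(\chi(y)=y\) for \(y\le0\), \(0\le\chi'\le1\), and \(\chi\) is constant on \([\varepsilon,\infty)\).

For each scale \(s=(1+\varepsilon)^{-j}\), \(j\ge0\), put \(\ell=\Lambda L/s^2+D\). If \(\ell<m\), define \(q_s\in(0,1)\) by \(I(q_s)=\ell/m\). We claim that the following holds with probability at least \(1-\delta\). For every scale with \(\ell<m\), every \(w\) such that
\[
\mu\{u>0\}\ge m,\qquad N\{u>-s\}\le m,\tag{9}
\]
and both \(\psi\in\{\psi_0,\psi_1\}\), we have
\[
1-N\psi(u/s)/m\le(1+C\varepsilon)(1-q_s).\tag{10}
\]

At scale \(j\) we use (7) three times, with \(\delta'=\delta2^{-j-5}\). We use (8) twice for each level \(i\ge0\), with \(\delta'=\delta2^{-j-i-5}\). These probabilities sum to less than \(\delta\). For \(C_\eta\) large, \(\ln(1/\delta')\le D+\varepsilon2^i\Lambda L/s^2\), where \(i=0\) in the case of (7).

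**Step 3: A crude mass bound.** Apply (7) with \(k'=\lceil8L/(\varepsilon s)^2\rceil\) and \(G=1\{U_{k'}>-(1-\varepsilon/2)s\}\). We have \(\mathbb E_wG\le e^{-L}\le p\) where \(u\le-s\), and \(\mathbb E_wG\ge1/2\) where \(u>-(1-\varepsilon)s\). By (9) and \(\ell<m\), it follows that \(\mu\{u>-(1-\varepsilon)s\}\le C_\varepsilon m\). Hence
\[
(\mu+N)\omega\le C_\varepsilon m,\qquad\text{where }\omega:=1\{u>-(1-\varepsilon)s\}+p.\tag{11}
\]

**Step 4: Removing the bias.** Put \(k=\lceil2(1+\varepsilon)L/((1-2\varepsilon)s)^2\rceil\) and \(Y_i=U_{2^ik}/s\). Let \(Y_i'\) be the same average formed from the next \(2^ik\) vectors, so that \(Y_{i+1}=(Y_i+Y_i')/2\). Define
\[
\Delta_i=\psi(Y_{i+1})-\tfrac12\big(\psi(Y_i)+\psi(Y_i')\big).
\]
Telescoping gives \(\psi(u/s)=\bar\psi+\tilde\psi\), where \(\bar\psi=\mathbb E_w\psi(Y_0)\) and \(\tilde\psi=\sum_{i\ge0}\mathbb E_w\Delta_i\). The first-order terms in \(\Delta_i\) cancel, so
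\[
|\Delta_i|\le C_\varepsilon(Y_i-Y_i')^2\,1\{\max(Y_i,Y_i')>-\varepsilon\}.
\]
The variance proxy of \(Y_i\) is at most \(2^{-i}/L\). Where \(u\le-(1-\varepsilon)s\), the event in the indicator has probability at most \(2p^{1+\varepsilon}\). Hölder's inequality therefore gives
\[
\mathbb E_w|\Delta_i|^l\le C_\varepsilon(2^iL)^{-l}\omega\qquad(l=1,2).
\]
By (11), \(|\mu\tilde\psi|\le C_\varepsilon m/L\le\varepsilon m\).

Now apply (8) to \(G=\lambda_i\Delta_i\), with \(\lambda_i=8^{i/2}L\sqrt{\ell/m}\), and sum over \(i\):
\[
(\mu-N)\tilde\psi\le\sum_{i\ge0}\Big(\frac{C2^i\ell}{\lambda_i}+\frac{C_\varepsilon\lambda_im}{4^iL^2}\Big)\le\frac{C_\varepsilon\sqrt{m\ell}}L\le\varepsilon\sqrt{m\ell}.\tag{12}
\]

**Step 5: The main term.** The function \(h(z)=1-(1-e^{-z})/z=\int_0^1(1-e^{-zt})\,dt\) is increasing and concave, with \(h(0)=0\) and \(h<1\). Put \(\lambda=\ln(1/q_s)\) and \(h_1=h((1+\varepsilon)\lambda)\), so that \(h_1\le(1+\varepsilon)h(\lambda)\). Applying (7) to \(G=\lambda\psi(Y_0)\) gives
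\[
(1-h_1)\mu\bar\psi-N\bar\psi\le(1+C\varepsilon)\ell/\lambda.
\]
By (9),
\[
(1-h_1)\mu\bar\psi+\mu\tilde\psi=(1-h_1)\mu\psi(u/s)+h_1\mu\tilde\psi\ge m-(1+\varepsilon)h_1m.
\]
Combining these two inequalities with (12), we get
\[
m-N\psi(u/s)\le(1+C\varepsilon)\big(mh(\lambda)+\ell/\lambda\big)+\varepsilon\sqrt{m\ell}.
\]
Our choice of \(\lambda\) gives \(mh(\lambda)+\ell/\lambda=m(1-q_s)\), and Lemma 1 gives \(\sqrt{m\ell}\le m(1-q_s)\). This proves (10).

**Step 6: Conclusion.** Each of (2) and (3) implies \(\alpha_\beta(\pi)<\theta\). Suppose that \(\alpha_\beta(\pi)<\theta\) and \(\bar P(\pi)>p\). We show that both conditions fail.

Put \(\gamma=(\theta-\alpha_\beta(\pi))/(B\|\pi\|)\in(0,1]\), and take the scale \(s\in(\gamma/(1+\varepsilon),\gamma]\). Then (9) holds. Let \(\psi\) be any convex combination of \(\psi_0\) and \(\psi_1\), and put \(q=N\psi(u/s)/m\). If \(q\le1\), then
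\[
mI(q)\le(1+\eta)(\Lambda L/\gamma^2+D).\tag{13}
\]
To see this, note that \(\ell\le(1+\varepsilon)^2(\Lambda L/\gamma^2+D)\). If \(\ell\ge m\) or \(q\ge q_s\), then \(mI(q)\le\ell\). Otherwise (10), which passes to convex combinations, gives \(1-q_s\le1-q\le(1+C\varepsilon)(1-q_s)\). Since \(I(q)/(1-q)^2\) extends to a positive continuous function on \([0,1]\), the ratio \(I(q)/I(q_s)\) tends to 1 uniformly as \(\varepsilon\to0\). So (13) holds for small \(\varepsilon\).

For \(\psi=\psi_0\) we have \(q\le a\), so (2) fails.

For \(\psi=(1-s/\gamma)\psi_0+(s/\gamma)\psi_1\) we have \(\psi(u/s)\le[1+u/\gamma]^+\). Therefore
\[
\frac{\theta-\phi_\beta(\pi)}{B\|\pi\|}=\gamma-\frac{N[u+\gamma]^+}{am}\le\gamma(1-q/a).
\]
If the left side is positive, then \(q<a\). By (13), its square is then at most
\[
\gamma^2K(a)I(q)\le(1+\eta)K(a)(\Lambda L+D)/m.
\]
So (3) fails as well. □

### A.3 Proof of Corollary 1

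We use Theorem 1 with \(\eta=1\), and write \(\nu=1-\beta\).

For (4), put \(x_i=2^i\Lambda/T\) and \(p_i=\nu+A(\sqrt{\nu\rho(x_i)}+\rho(x_i))\) for \(i\ge0\), where \(A\) is a large absolute constant. Apply the theorem to each \(p_i<1\), with confidence parameter \(\delta2^{-i-2}\). By Lemma 1,
\[
p_iI(\nu/p_i)\ge(p_i-\nu)^2/(2p_i)\ge A\rho(x_i)/4.
\]
If \(x_\alpha\le x_i\), the right side of (2) is at most \(CT\rho(x_i)\), because \(p_i\ge\nu+x_i\). Hence \(\bar P(\pi)\le p_i\). Since \(x_\alpha\ge x_0\), we can choose \(i\) with \(x_\alpha\le x_i<2x_\alpha\), and then \(\rho(x_i)\le2\rho(x_\alpha)\).

For (5), apply the theorem with \(\beta\) replaced by \(1-p\) and confidence parameter \(\delta p/4\), for \(p=\nu\) and for every \(p=2^{-i}>\nu\) with \(i\ge1\). Since \(\phi_{1-p}\le\phi_\beta\), condition (3) gives \(\bar P(\pi)\le p\) for each such \(p\) with \(p\ge Cx_\phi\ln(e/(p\delta))\). This inequality holds whenever
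\[
p\ge p^*:=Ax_\phi\ln\big((e+1/x_\phi)/\delta\big).
\]
Take \(p=\nu\) if \(\nu\ge p^*\). Otherwise take a dyadic \(p\in[p^*,2p^*)\), unless \(p^*>1/2\), in which case (5) is trivial. The failure probabilities sum to at most \(\delta\). □

### A.4 A Comparison Lemma for Poisson Variables

Write \(\mathcal E_\lambda F:=\lambda^{-1}\ln\mathbb Ee^{\lambda F}\). This is convex in \(F\) and nondecreasing in \(\lambda\). For \(x\) in a finite set \(E\), let \(N_x,N_x'\) be independent Poisson variables with mean \(\mu_x\), and put \(\xi_x=N_x'-N_x\). The next lemma combines a Poisson analogue of Vitale's (1996) Gaussian inequality with the contraction argument of Ledoux and Talagrand (1991).

**Lemma 2** *Let \(\tau\) range over a finite set, and let \(y_\tau(x)\) be real numbers. Let \((A_\tau)\) be bounded above and independent of \((N_x,N_x')_{x\in E}\). Then*
\[
\mathcal E_\lambda\max_\tau\Big\{A_\tau+\sum_{x\in E}\big(\mu_xH_\lambda(y_\tau^+(x))-N_xy_\tau^+(x)\big)\Big\}\le\mathbb E_\xi\,\mathcal E_\lambda\max_\tau\Big\{A_\tau+\sum_{x\in E}\xi_xy_\tau(x)\Big\},
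\]
*where \(\xi\) is held fixed inside \(\mathcal E_\lambda\) on the right.*

**Proof.** First let \(E\) be a single point and let \(A\) be deterministic. Wu's (2000) inequality for a Poisson variable \(N\) with mean \(\mu\) states that
\[
\operatorname{Ent}(e^{G(N)})\le\mu\,\mathbb E\big[e^{G(N)}\Phi(G(N)-G(N+1))\big],\qquad\Phi(z):=1-(1+z)e^{-z},
\]
where \(\operatorname{Ent}Z=\mathbb E[Z\ln Z]-\mathbb EZ\ln\mathbb EZ\).

Put \(F_t(l)=\max_\tau\{A_\tau+\mu H_t(y_\tau^+)-ly_\tau^+\}\), and let \(z\) be the value of \(y_\tau^+\) at a maximizer. Then \(0\le F_t(l)-F_t(l+1)\le z\). Also, \(F_t(l)\) is Lipschitz in \(t\), uniformly in \(l\), and \(\partial_tF_t(l)=-\mu\Phi(tz)/t^2\) for almost every \(t\). Since \(\Phi\) increases on \([0,\infty)\), Wu's inequality gives
\[
\frac d{dt}\mathcal E_tF_t(N)=\frac{t^{-2}\operatorname{Ent}(e^{tF_t})+\mathbb E[e^{tF_t}\partial_tF_t]}{\mathbb Ee^{tF_t}}\le0\quad\text{a.e.}
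\]
Letting \(t\downarrow0\) and then using Jensen's inequality, we obtain
\[
\mathcal E_\lambda F_\lambda(N)\le\mathbb E\max_\tau\{A_\tau+(\mu-N)y_\tau^+\}\le\mathbb E\max_\tau\{A_\tau+\xi y_\tau^+\}.
\]
The variable \(\xi\) is symmetric. Given \(|\xi|\), the last expectation therefore equals
\[
\tfrac12\max_{\tau,\tau'}\big\{A_\tau+A_{\tau'}+|\xi|\,|y_\tau^+-y_{\tau'}^+|\big\},
\]
which can only increase when \(y^+\) is replaced by \(y\).

For random \(A\), condition on \(A\) and use \(\mathcal E_\lambda\mathbb E_\xi\le\mathbb E_\xi\mathcal E_\lambda\), which holds by convexity. For general \(E\), treat the points one at a time. □

### A.5 Proof of Theorem 2

The main part of the proof locates the loss tail of a portfolio in stages, from large losses to small ones. It uses perceptron updates, which Zhang (2002) used to bound covering numbers. Here all stages share the single budget \(\|w\|_2^2\le1\), and Lemma 2 linearizes each part of the tail once it has been located. As a result, the number of stages never enters the bound.

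**Step 1: Reductions.** In this proof \(\|\cdot\|\) is the 2-norm and \(D=\ln(4/\delta)\). By translation and scaling, we may take \(r=1\) and write the loss as \(w^\top X\), with \(X=c-\mathcal R\) and \(\|w\|=1\).

We may also assume that \(X\) has finite support. Indeed, round its coordinates toward zero on ever finer and wider finite grids. This does not increase norms, and both CVaRs converge uniformly in \(w\).

Let \(\mu\) be \(T\) times the law of \(X\), let \(N\) be the counting measure of the sample, and put \(y(x)=w^\top x-\alpha\). With \(g\) optimal in the definition of \(\phi^*_{1-p}\),
\[
am(\phi^*_{1-p}-\phi_\beta)=\max_\alpha\{a\mu(gy)-Ny^+\}.
\]
The expression in braces is nonpositive for \(\alpha\ge b\), because \(\phi^*_{1-p}\le b\) by the Cauchy–Schwarz inequality. It is nondecreasing for \(\alpha\le-1\) when at least \(am\) observations lie in the unit ball \(\mathbb B\). In that case the maximum is at most \(Z_1+Z_2\), where
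\[
Z_1=\max_{\substack{\|w\|\le1,\ |\alpha|\le1\\0\le g\le1,\ \mu g\le m}}\big\{a\mu(gy^+1_{\mathbb B})-N(y^+1_{\mathbb B})\big\},\qquad Z_2=\max_{\substack{\|w\|\le1\\-1\le\alpha\le b}}(\mu-N)(y^+1_{\mathbb B^c}).
\]
Here we used that \(Z_1,Z_2\ge0\) and that \(y^+1_{\mathbb B}=0\) for \(\alpha\ge1\).

Both \(Z_1\) and \(Z_2\) are nonincreasing in the counts \(N_x\). A Poisson variable with integer mean \(T\) is at most \(T\) with probability at least \(1/2\) (Choi, 1994). At the cost of doubling failure probabilities, we may therefore draw a Poisson number of observations. The \(N_x\) are then independent Poisson variables with means \(\mu_x\).

It now suffices to prove that each of the following holds with probability at least \(1-e^{-D}\):
\[
Z_1\le a\sqrt{K(a)m\ln(1/p)}+C\sqrt{Dm},\qquad Z_2\le Cb\sqrt{Dm}.\tag{14}
\]
By continuity and monotone convergence, we may restrict \(\tau=(w,\alpha,g)\) to an arbitrary finite set.

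**Step 2: Points outside the ball.** For such points, \(y^+\le2\|x\|\) and \(y^+-H_\lambda(y^+)\le\lambda(y^+)^2/2\). Also \(\mu(\mathbb B^c)\le m\) and \(\mu(\|x\|^21_{\mathbb B^c})\le mb^2\). Lemma 2 gives
\[
\mathcal E_\lambda Z_2\le2\lambda mb^2+\mathbb E\Big\|\sum_{x\notin\mathbb B}\xi_xx\Big\|+b\,\mathbb E\Big|\sum_{x\notin\mathbb B}\xi_x\Big|\le2\lambda mb^2+2b\sqrt{2m}.
\]
Markov's inequality with \(\lambda=\sqrt{D/m}/b\) proves the second part of (14). From now on, \(\mu\) and \(N\) are restricted to \(\mathbb B\).

**Step 3: Stages.** Let \(C_0\ge20\) be a large absolute constant, and put
\[
\sqrt L=\sqrt{\ln(1/p)}+\frac{C_0\sqrt D}a,\qquad\varepsilon=\frac2{\sqrt L},\qquad\Psi=\frac{a^2K(a)}4,\qquad\kappa=\sqrt{\frac L{\Psi m}},
\]
\[
s_j=2(1+\varepsilon)^{-j},\qquad\lambda_j=\kappa/s_j^2.
\]
Let \(J\) be the least \(j\ge0\) with \(as_j\le\Psi\kappa\). If \(J=0\), then \(Z_1\le2am\le\sqrt{\Psi Lm}\), which implies (14). Assume \(J\ge1\).

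Choose orthonormal coordinates in which \(\mu(xx^\top)/T\) is diagonal. Its diagonal entries \(\sigma_i\) sum to at most 1. At stage \(j\), call coordinate \(i\) *low* if \(\sigma_i<e^{-L}s_j^2\), *high* if \(\sigma_i>e^Ls_j^2\), and *middle* otherwise. Let \(M_j\) be the projection onto the middle coordinates.

A *state* at stage \(j\) is a triple \((\alpha_j,q_j,v_j)\in\mathbb R\times\mathbb R^n\times\mathbb R^n\). A *history* of length \(j\) is a sequence of states for stages \(1,\dots,j\). Starting from \(v_0=0\) and \(S_0=\emptyset\), a history determines
\[
\hat y_j(x)=v_j^\top M_jx+q_j^\top x-\alpha_j,\qquad E_j=\{x\notin S_{j-1}:\hat y_j(x)>4\varepsilon s_j\},\qquad S_j=S_{j-1}\cup E_j.
\]
Put \(z_j(x)=(w-v_j)^\top M_jx\). We say that \(\tau\) *fits* a history if the following hold at each of its stages.

- **(F1)** \(\alpha_j=\varepsilon s_j\lfloor\alpha/(\varepsilon s_j)\rfloor\). Each high coordinate of \(q_j\) is \(w_i\) rounded toward zero to a multiple of \(s_j^2/\sqrt{\sigma_i}\), and the other coordinates of \(q_j\) vanish.
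- **(F2)** \(\mu(z_j^21\{z_j\ge s_j\})\le3e^{-L}s_j^2\,\mu(\|M_jx\|^2)\).
- **(F3)** \(\mu(E_j\cap\{z_j<-\varepsilon s_j\})\le\mu(E_j)/2\).

**Lemma 3** *There are numbers \(c_j(\tau)\) with \(\sum_{j=1}^Js_j^2c_j(\tau)\le C/\varepsilon\) such that the following holds. For each history of length \(j-1\) there is a countably supported sub-probability measure \(W\) on states, not depending on \(\tau\), such that every \(\tau\) fitting the history satisfies*
\[
e^{-L\|w-v_{j-1}\|^2/s_j^2}\le e^{c_j(\tau)}\int1\{\tau\text{ fits the extended history}\}\,e^{-L\|w-v_j\|^2/s_j^2}\,dW.
\]

**Proof.** Draw \(\alpha_j\) uniformly from the at most three values compatible with \(\alpha_{j-1}\). For \(j=1\) there are at most \(C/\varepsilon\) possible values. Independently for each high coordinate of \(q_j\), give the multiple \(l\in\mathbb Z\) the weight \(1/(3(1+|l|)^2)\).

The multiple required by (F1) satisfies \(|l|\le|w_i|\sqrt{\sigma_i}/s_j^2\), and \(\ln(3(1+|l|)^2)\le C(1+\sqrt{|l|})\). So the choice required by (F1) has weight at least \(3e^{-c_j(\tau)}\), where
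\[
c_j(\tau)=C+1\{j=1\}\ln\frac1\varepsilon+C\sum_{i\text{ high}}\Big(1+\frac{|w_i|^{1/2}\sigma_i^{1/4}}{s_j}\Big).
\]
A coordinate can be high only when \(s_j\le\sqrt{\sigma_i}\). Summing geometric series and using Hölder's inequality,
\[
\sum_js_j^2c_j(\tau)\le\frac C\varepsilon\Big(1+\sum_i\sigma_i+\sum_i|w_i|^{1/2}\sigma_i^{3/4}\Big)\le\frac C\varepsilon.
\]

Given \(\alpha_j\) and \(q_j\), we generate \(v_j\) by a random walk started at \(v_{j-1}\). We drop the index \(j\), and evaluate \(z\) and \(E\) at the current position \(v\). At each step the walk does one of the following, each with probability \(1/3\).

1. Stop.
2. Draw \(x\) with probability proportional to \(\mu_x\|Mx\|^2\), and move to \(v+sMx/\|Mx\|^2\).
3. Draw \(x\in E\) with probability proportional to \(\mu_x\), and move to \(v-\varepsilon sMx\).

If a draw is undefined, the walk stays at \(v\). The walk does not depend on \(\tau\).

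Put \(\Gamma(v)=e^{-L\|w-v\|^2/s^2}\). Move 2 multiplies \(\Gamma\) by \(e^{A/t}\), where \(A=L(2z(x)/s-1)\) and \(t=\|Mx\|^2\le1\). For \(z(x)\ge s\) we have \(A\ge1\), so
\[
te^{A/t}\ge e^A\ge e^Lz(x)^2/s^2.
\]
Thus, if (F2) fails, move 2 multiplies \(\Gamma\) by at least 3 in expectation.

If (F3) fails, move 3 lowers \(\|w-v\|^2\) by at least \(\varepsilon^2s^2\) with probability at least \(1/2\). It then multiplies \(\Gamma\) by at least \(e^4/2>3\) in expectation.

Let \(F(v)\) be the expectation of \(\Gamma\cdot1\{\text{(F2) and (F3) hold}\}\) at the stopping point of the walk started from \(v\). Where both conditions hold, \(\Gamma/3-F\le0\). Elsewhere, conditioning on the first step gives \(\Gamma/3-F\le\frac23\sup[\Gamma/3-F]^+\). This supremum is finite, so it is zero. Hence \(F(v_{j-1})\ge\Gamma(v_{j-1})/3\), which proves the lemma. □

**Step 4: A deterministic estimate.** Let \(\tau\) fit a history of length \(J\). Put
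\[
e_j(x)=(w-M_jw-q_j)^\top x,\qquad d(x)^2=\sum_{j=1}^J\frac{(z_j1\{z_j\ge s_j\}+|e_j|)^2}{s_j^2},\qquad d\ge0.
\]
Each coordinate is middle at no more than \(CL/\varepsilon\) stages, so \(\sum_j\mu(\|M_jx\|^2)\le CTL/\varepsilon\). By (F1), summing geometric series for each coordinate,
\[
\sum_j\frac{\mu(e_j^2)}{s_j^2}\le T\sum_j\Big(\sum_{i\text{ low}}\frac{\sigma_iw_i^2}{s_j^2}+\sum_{i\text{ high}}s_j^2\Big)\le\frac{CTe^{-L}}\varepsilon.
\]
Together with (F2), this gives
\[
\mu(d^2)\le CTLe^{-L}/\varepsilon\le\varepsilon^2m.\tag{15}
\]
The last inequality holds for large \(C_0\), because \(L-\ln(1/p)\ge C_0\sqrt L\).

By (F1) we also have
\[
\hat y_j+z_j+e_j-\varepsilon s_j\le y\le\hat y_j+z_j+e_j.\tag{16}
\]
Hence \(y^+\le s_j(1+4\varepsilon+d)\) outside \(S_j\). This is true for \(j=0\) as well, since \(y\le2\).

Define \(H=H_{\lambda_j}(y^+)\) on \(E_j\), and \(H=0\) outside \(S_J\). On \(E_j\), which lies outside \(S_{j-1}\), Lemma 1 gives \(ay^+-H\le\Psi\lambda_j(y^+)^2\). Outside \(S_J\), we use \(as_J\le\Psi\kappa\). In both cases,
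\[
ay^+-H\le\Psi\kappa(1+\varepsilon)^2(1+4\varepsilon+d)^2\le\Psi\kappa(1+C\varepsilon+Cd^2/\varepsilon).
\]
By (15), it follows that \(\mu(g(ay^+-H))\le(1+C\varepsilon)\Psi\kappa m\).

Next, let \(S'=\bigcup_j(E_j\cap\{y\ge\varepsilon s_j\})\). By (F3), (16) and (15),
\[
\mu(S')\ge\mu(S_J)/2-\mu\{d>\varepsilon\}\ge\mu(S_J)/2-m.
\]
Since \(a^2/4\le\Psi\le a^2/2\), we have \(s_j\ge a\kappa/8\) for \(j\le J\), and \(a\kappa\ge\sqrt{2L/m}\). Also \(a\sqrt L\ge1\). So on \(S'\cap E_j\),
\[
H\ge\tfrac12\min\{\varepsilon s_j,\,s_j^2/\kappa\}\ge2\zeta,\qquad\text{where }\zeta:=\frac1{256\sqrt m}.
\]
Therefore \(\mu((1-g)H)\ge2\zeta(\mu(S')-m)\ge\zeta\mu(S_J)-4\zeta m\). Combining the two estimates,
\[
a\mu(gy^+)-\mu H\le(1+C\varepsilon)\Psi\kappa m+4\zeta m-\zeta\mu(S_J).\tag{17}
\]

**Step 5: Backward induction.** For a history \(\mathcal H\) of length \(j\) and a vector \(h\in\mathbb R^{n+1}\), define
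\[
\begin{aligned}
\mathcal V(\mathcal H,h)=\mathcal E_{\lambda_j}\max_{\tau\text{ fits }\mathcal H}\Big\{&a\mu(gy^+)-\sum_{l\le j}\mu\big(H_{\lambda_l}(y^+)1_{E_l}\big)-N(y^+1_{S_j^c})\\
&+h^\top(w,\alpha)-\frac L\kappa\|w-v_j\|^2+\sum_{l\le j}\frac{c_l(\tau)}{\lambda_l}\Big\}.
\end{aligned}
\]
Histories that no \(\tau\) fits are discarded. We claim that
\[
\mathcal V(\mathcal H,h)\le\Omega+\tfrac\zeta4\|h\|^2-\zeta\mu(S_j),\qquad\Omega:=(1+C\varepsilon)\Psi\kappa m+\frac C{\varepsilon\kappa}+C\sqrt m.\tag{18}
\]
For \(j=J\), drop the two nonpositive terms involving \(N\) and \(v_J\). Then use (17), the bound on \(\sum_js_j^2c_j\), and \(h^\top(w,\alpha)\le\zeta\|h\|^2/4+2/\zeta\).

Now let \(\mathcal H\) have length \(j-1\). We bound \(\mathcal V(\mathcal H,h)\) by three operations.

1. Replace \(\mathcal E_{\lambda_{j-1}}\) by the larger \(\mathcal E_{\lambda_j}\).
2. Apply Lemma 3 inside the exponential, noting that \(\lambda_jL/\kappa=L/s_j^2\). Move the maximum inside the integral over \(W\), and exchange that integral with the expectation. Since \(W\) has mass at most 1, bound the integral by the supremum over one-stage extensions \(\mathcal H'\) of \(\mathcal H\).
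3. For each fixed \(\mathcal H'\), add and subtract \(\mu(H_{\lambda_j}(y^+)1_{E_j})\), and apply Lemma 2 with \(E=E_j\). The remaining random term involves only the counts outside \(S_j\), which are independent of those in \(E_j\).

The result is
\[
\mathcal V(\mathcal H,h)\le\sup_{\mathcal H'}\mathbb E_\xi\,\mathcal V\Big(\mathcal H',\ h+\sum_{x\in E_j}\xi_x(x,-1)\Big).
\]
The new vector has expected squared norm at most \(\|h\|^2+4\mu(E_j)\). So (18) for length \(j\) implies (18) for length \(j-1\), with the same \(\Omega\).

Taking the empty history and \(h=0\) gives \(\mathcal E_{\kappa/4}Z_1\le L/\kappa+\Omega\). By Markov's inequality and \(L\ge D\), with probability at least \(1-e^{-D}\),
\[
Z_1\le\frac{L+4D}\kappa+\Omega\le2\sqrt{\Psi Lm}+C\sqrt{Dm}\le a\sqrt{K(a)m\ln(1/p)}+C\sqrt{Dm}.
\]
This proves (14). Dividing by \(am\) gives (6). □

### A.6 Proof of Theorem 3

As in the lower bounds of Grønlund, Kamma and Larsen (2020), we use coordinates that are underrepresented in the sample. Fix \(q\in(0,a)\) and \(\varepsilon\in(0,1)\), and put
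\[
d=\Big\lceil\frac{TI(q)}{(1-\varepsilon)\ln(1/p)}\Big\rceil,\qquad\lambda=T/d,\qquad k=\lfloor pd\rfloor+1,\qquad\zeta=k^{-1/4}.
\]
Then \(\lambda\to\infty\) and \(k\sim pd\to\infty\).

There are \(d+1\) assets. Asset 0 always returns \(\zeta\). In each period, one of the other assets, chosen uniformly, returns \(-1\), and the rest return 0. Thus \(B=\sqrt{1+\zeta^2}\to1\).

The number of periods in which a given risky asset falls is binomial with parameters \(T\) and \(1/d\). By Stirling's formula, it is at most \(q\lambda\) with probability at least \(e^{-\lambda I(q)-o(\lambda)}=p^{1-\varepsilon+o(1)}\). These events are pairwise negatively correlated, since multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). By Chebyshev's inequality, at least \(k\) of them occur with probability tending to one.

Let \(w\) put weight 1 on \(k\) such assets and weight \(1/\zeta-1\) on asset 0. Its loss is \(\zeta\) when a selected asset falls, which has probability \(k/d>p\). Otherwise its loss is \(\zeta-1\). The selected assets fall in at most \(kq\lambda=(q+o(1))m\) observed periods, which is eventually less than \(am\). Hence
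\[
-\alpha_\beta(w)=1-o(1),\qquad-\phi_\beta(w)\ge1-\frac qa-o(1),\qquad B^2\|w\|_2^2\sim k\sim\frac{mI(q)}{(1-\varepsilon)\ln(1/p)}.
\]
Rescaling \(w\) to a portfolio changes neither the loss probability nor the ratios in the theorem. Take \(\varepsilon\) small. For CVaR, choose \(q\) nearly attaining \(K(a)\); for VaR, choose \(q\) close to \(a\). □

## References

Audibert, J.-Y., Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research* 8.

Boedihardjo, M.T. (2024). Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666.

Choi, K.P. (1994). On the medians of gamma distributions and an equation of Ramanujan. *Proceedings of the AMS* 121.

Giles, M.B., Szpruch, L. (2014). Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without Lévy area simulation. *Annals of Applied Probability* 24.

Gotoh, J., Takeda, A. (2012). Minimizing loss probability bounds for portfolio selection. *European Journal of Operational Research* 217.

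Grønlund, A., Kamma, L., Larsen, K.G. (2020). Near-tight margin-based generalization bounds for support vector machines. *ICML*.

Hanneke, S., Kontorovich, A. (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

Joag-Dev, K., Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics* 11.

Kuznetsov, V., Mohri, M. (2015). Learning theory and algorithms for forecasting non-stationary time series. *NeurIPS*.

Larsen, K.G., Schalburg, N. (2025a). Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.

Larsen, K.G., Schalburg, N. (2025b). Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. Preprint.

Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, J., Park, S., Shin, J. (2020). Learning bounds for risk-sensitive learning. *NeurIPS*.

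McAllester, D. (2003). Simplified PAC-Bayesian margin bounds. *COLT*.

Mhammedi, Z., Guedj, B., Williamson, R.C. (2020). PAC-Bayesian bound for the conditional value at risk. *NeurIPS*.

Rakhlin, A., Sridharan, K., Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields* 161.

Rockafellar, R.T., Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26.

Schapire, R.E., Freund, Y., Bartlett, P., Lee, W.S. (1998). Boosting the margin. *Annals of Statistics* 26.

Seldin, Y., Laviolette, F., Cesa-Bianchi, N., Shawe-Taylor, J., Auer, P. (2012). PAC-Bayesian inequalities for martingales. *IEEE Transactions on Information Theory* 58.

Vitale, R.A. (1996). The Wills functional and Gaussian processes. *Annals of Probability* 24.

Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probability Theory and Related Fields* 118.

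Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research* 2.
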